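# Optimal Sampling-Based Motion Planning without a Steering Oracle: the Drift Case with Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners that connect sampled states owe their optimality guarantees to a subroutine for two-point boundary value problems. For nonlinear systems with drift, this subroutine is usually assumed. In this paper we construct one from linearization and simulation. We treat smooth control-affine systems with unconstrained inputs and a time/energy cost, under the Lie algebra rank condition on a compact state set. For every $\varepsilon>0$ and all sufficiently small $r$, the routine reaches all but an $O(\varepsilon)$ fraction of the cost-$r$ reachable set of any state, at a cost within a factor $1+\varepsilon$ of the global optimum. It starts from a finite list of guesses that depends only on $\varepsilon$, the dimensions, and the bracket depth. Each guess takes two linearizations and $\mathrm{polylog}(1/r)$ simulations, plus one simulation per bit of accuracy. For problems with an open goal region, we deduce that the Differential Fast Marching Tree algorithm is asymptotically optimal relative to trajectories with clearance. The same holds for a planner that tunes its own radius and processes $N$ samples in $N\,\mathrm{polylog}\,N$ real-number operations. The constants are not explicit.

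## I. Introduction

Sampling-based planners such as PRM\*, RRT\* [3] and FMT\* [4] reduce a global planning problem to many local ones. They draw random states, join nearby pairs by optimal trajectories, and search the resulting graph. Under differential constraints, each local problem is a two-point boundary value problem (2BVP), and a routine that solves it is called a steering function.

For controllable linear affine systems, the controllability Gramian supplies such a function [5]. Schmerling, Janson and Pavone [1] used the small-time spectrum of the Gramian to prove that their Differential Fast Marching Tree algorithm (DFMT\*) is asymptotically optimal. They intended this as a step toward provably correct planning for *nonlinear* drift systems by successive linearization, which they left open. They also asked for a connection radius that regulates itself.

The obstacle is one of scale. As the sample count grows, the cost $r$ of a connection tends to zero, and the reachable set becomes a curved sliver with widths $r,r^2,r^3,\dots$. The linearization error can exceed the thin widths by an unbounded factor. Shortening a connection can therefore make linearization less reliable, as we show in Section III.

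Earlier work on nonlinear systems takes several routes. Optimal steering is assumed in [2], [7]. It is replaced by a single linearization in [5], [6], and by a numerical solver in [8], [9]. Differential flatness gives explicit connections in [10]. The planners of [11]–[13] avoid steering by propagating controls forward. In control theory, *driftless* systems can be steered through nilpotent approximations [14], [15] or by linearizing along generic loops [16]. Fixed-point methods for systems with drift are available under additional hypotheses [17]. To our knowledge, no steering method for general drift systems has been proved near-optimal and efficient uniformly as $r\to0$.

*Statement of Contributions*: We consider smooth control-affine systems with unconstrained inputs and a time/energy cost. We assume that the drift and control fields together satisfy the Lie algebra rank condition. The contribution is threefold.

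First, we give a steering routine whose basin of convergence, in rescaled inputs, does not shrink as $r\to0$. The size of this basin is independent of the state and of the particular vector fields (Theorem III.4). A fixed finite list of guesses then solves short-range 2BVPs to within a factor $1+\varepsilon$ of the global optimum, for all but an $O(\varepsilon)$ fraction of targets (Theorem III.5). The routine computes no Lie brackets and no special coordinates. It requires neither flatness nor controllable pointwise linearizations, and it applies at states where the bracket structure changes.

Second, we use this routine to plan with exact trajectories. For open goal regions, DFMT\* is asymptotically optimal relative to trajectories with clearance (Theorem VI.1). So is a self-tuning planner whose total work, neighbor search included, is $N\,\mathrm{polylog}\,N$ (Theorem VI.2).

Third, we examine the literal proposal of [1], in which each edge comes from one linearization. Its edge costs can be wrong by an unbounded factor. Nevertheless, when all pointwise linearizations are controllable, it is asymptotically optimal with a suitable radius and a vanishing safety margin (Theorem VI.3).

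The analysis uses Chen's signature [18], the comparison with a free nilpotent group [19], and the volume theorem of [20]. The correction rule is a form of Southwell's relaxation [21], and the neighbor search adapts navigating nets [22]. The main new step is to show that the nonlinearity perturbs the linearization *multiplicatively*, in a form that greedy correction tolerates.

*Organization*: Section II states the problem. Section III constructs and analyzes the steering routine. Section IV proves probabilistic exhaustivity. Section V describes the planners, Section VI proves their optimality, and Section VII discusses limitations.

## II. Problem Formulation

Let $\mathcal M\subset\mathbb R^n$ be compact. The system $\Sigma$ and the cost of a trajectory $\pi=(x,u,T)$ are

$$\dot x=f_0(x)+\sum_{a=1}^m u_af_a(x),\qquad c[\pi]=\int_0^T\big(1+|u|^2\big)\,dt,\tag{1}$$

with $u\in\mathbb R^m$. A constant positive definite weight on $u$ can be absorbed into $f_1,\dots,f_m$. Let $c^*[x,y]$ be the infimal cost from $x$ to $y$ without obstacles, and let $R^+[x,r]=\{y\in\mathbb R^n: c^*[x,y]<r\}$.

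We are given a closed free space $\mathcal M_{\rm free}\subset\mathcal M$, a state $x_{\rm init}$, and an open goal region $\mathcal M_{\rm goal}\subset\mathcal M_{\rm free}$. A trajectory is *feasible* if it starts at $x_{\rm init}$, stays in $\mathcal M_{\rm free}$, and ends in $\mathcal M_{\rm goal}$. It has *clearance* if it stays in the interior of $\mathcal M_{\rm free}$. Let $c^\star$ be the infimal cost of feasible trajectories with clearance.

> **Planning problem**: Given $\varepsilon>0$, find a feasible trajectory of cost at most $(1+\varepsilon)c^\star$.

*Assumptions on system*: The fields $f_0,\dots,f_m$ are $C^\infty$. Their brackets of length at most $s$, including the fields themselves, span $\mathbb R^n$ at every point of $\mathcal M$. We call this $A_\Sigma$. It then holds on a neighborhood of $\mathcal M$ as well. We may cut the fields off far from $\mathcal M$, so we take them to have compact support.

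*Assumptions on problem parameters*: We assume $0<c^\star<\infty$. If an optimal trajectory can be approximated in cost by feasible trajectories with clearance, as weak clearance in [1] is meant to ensure, then $c^\star$ is the optimal cost.

*Model of computation*: We use real arithmetic. A *simulation* evaluates the endpoint of a fixed number of successive flows along constant linear combinations of $f_0,\dots,f_m$. A *linearization* evaluates the Jacobian of that endpoint. Each of these counts as one operation, as does a collision check or a singular value decomposition of fixed size. Our routine ends with a contraction of ratio $1/2$, which gains one bit per simulation. In the planners, we identify its output with its limit and count it as one operation.

We write $\mu$ for volume, $|\cdot|_1$ for the $\ell^1$ norm, and $J^+$ for the pseudoinverse. The positive constants $C$ and $\alpha$ may change from line to line but never depend on $x$, $r$ or $N$. "For small $r$" is always uniform in $x\in\mathcal M$.

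## III. Optimal Control in the Absence of Obstacles

### A. Two Point Boundary Value Problem

We first show that the cost of a linearized connection need not approximate the true cost. Consider

$$\dot x_1=u,\quad \dot x_2=x_1,\quad \dot x_3=x_2,\quad \dot x_4=x_3+x_1^2.$$

The linearization at the origin is controllable, and $u=1$ steers it to $y=(t,t^2/2,t^3/6,t^4/24)$ at cost $2t$. A true trajectory from $0$ to $y$ of cost $c\le1$ has $|\int x_3|\le c^4$. By Cauchy–Schwarz, it also has $\int x_1^2\ge t^4/(4c)$. Hence $t^4/(4c)\le t^4/24+c^4$, and for small $t$,

$$c^*[0,y]\ge(t^4/5)^{1/5}\gg t.$$

So the perturbation analysis of [1] does not extend by adding a lower-order error term.

We treat time as one more input. For $v\in L^1([0,1],\mathbb R^{m+1})$, let $\phi^r_v$ be the time-one flow of

$$\dot z=r\sum_{a=0}^m v_af_a(z),$$

and call $\|v\|_1=\int|v|$ the *length* of $v$. We identify inputs that differ by an increasing reparametrization. We write $v*v'$ for concatenation, and $\bar v(t)=-v(1-t)$ for the input that undoes $v$.

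An input is *admissible* if $v_0>0$ almost everywhere. It then describes a trajectory of (1) with controls $u_a=v_a/v_0$ and cost $r\,\ell[v]$, where

$$\ell[v]=\int\frac{|v|^2}{v_0}\ \ge\ \|v\|_1.$$

Every trajectory of positive duration has this form.

A *polygon* $w=(w^1,\dots,w^p)\in\mathcal W_p=(\mathbb R^{m+1})^p$ is a concatenation of $p$ constant inputs. Its Euclidean norm is $|w|$ and its length is $\sum_k|w^k|\le\sqrt p\,|w|$. For fixed $x$ and $r$, put

$$F(w)=\phi^r_w(x),\qquad \mathcal D_p=\{w\in\mathcal W_p:\|w\|_1\le4\}.$$

Both $DF$ and $D^2F$ are $O(r)$ on $\mathcal D_p$. We always take $r<1$ small enough that $\|DF\|\le1/\sqrt p$ and $\|D^2F\|\le1$ there.

> **Algorithm 1: $\mathtt{Steer}[x,y,r,w_0]$**
>
> 1. Compute the singular value decomposition $DF(w_0)=\sum_{j=1}^n\sigma_ja_jb_j^T$, with $\sigma_1\ge\dots\ge\sigma_n$. Fail if the rank is less than $n$. Set $w\leftarrow w_0$.
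> 2. Repeat $\lceil\log(1/r)\rceil^{n+1}$ times:
>    - compute $e=F(w)-y$ and choose $j$ maximizing $|a_j^Te|$;
>    - set $w\leftarrow w-(a_j^Te/\sigma_j)\,b_j$, and fail if $\|w\|_1>3$.
> 3. Compute $J'=DF(w)$ and its $n$th singular value $\sigma$. Fail unless $|F(w)-y|<\sigma^2/4$.
> 4. Iterate $w\leftarrow w-J'^+(F(w)-y)$ and return the limit.

The $a_j$ are eigenvectors of the Gramian $DF\,DF^T$ along the guess. Step 2 applies the minimum-norm linear correction to only one of these components at a time.

The test in Step 3 certifies the output. On the ball $\{z\perp\ker J':|z|\le\sigma/2\}$, the map $z\mapsto z-J'^+(F(w+z)-y)$ has Lipschitz constant at most $1/2$ and moves the origin by at most $\sigma/4$. Thus Step 4 converges and changes $w$ by at most $\sigma/2$. *Every returned polygon satisfies $F(w)=y$ and $\|w\|_1\le4$.*

Correcting all components at once would not do. Take a triple integrator starting at the origin, so that its endpoint is $z_j=r^j\hat F_j(w)$ with $\hat F$ independent of $r$. Write it in the coordinates $(z_1,z_2,z_3+z_1^2)$. A full Newton step $\Delta$ from $w_0$ toward $F(v)$ satisfies

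$$D\hat F_3(w_0)\Delta=\hat F_3(v)-\hat F_3(w_0)+\big(\hat F_1(v)-\hat F_1(w_0)\big)^2/r.$$

For generic $v$ this diverges as $r\to0$, however close $v$ is to $w_0$.

### B. Small-Time Factorization of the Endpoint Map

We recall some standard facts about signatures [18]. Work with noncommutative polynomials in $X_0,\dots,X_m$, discarding terms of degree above $s$. Let $\mathfrak g$ be the space of Lie polynomials, with a basis of iterated brackets that we declare orthonormal. Put $q=\dim\mathfrak g$ and $\mathbb G=\exp\mathfrak g$. The *signature* of $v$ is

$$S[v]=1+\sum_{k=1}^s\ \sum_{a_1,\dots,a_k}\Big(\int_{t_1<\dots<t_k}v_{a_1}(t_1)\cdots v_{a_k}(t_k)\,dt\Big)X_{a_1}\cdots X_{a_k}.$$

It lies in $\mathbb G$ and is continuous on $L^1$. Its degree-$k$ part is $O(\|v\|_1^k)$. Moreover,

$$S[v*v']=S[v]S[v'],\qquad S[\bar v]=S[v]^{-1},\qquad S[\rho v]=\delta_\rho S[v],$$

where $\delta_\rho$ multiplies degree $k$ by $\rho^k$. None of these objects involves the vector fields.

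Call $w\in\mathcal W_p$ *regular* if $S:\mathcal W_p\to\mathbb G$ is a submersion at $w$. Regularity is preserved by positive scaling and by concatenation with any polygon.

Regular polygons are dense in $\mathcal W_q$, by the argument of [23]. Suppose $(t_1,\dots,t_k)\mapsto e^{t_1X_{a_1}}\cdots e^{t_kX_{a_k}}$ embeds an open set, with $k<q$. Some left-invariant field $X_a$ is somewhere not tangent to the image, since otherwise all brackets would be tangent. Appending $e^{tX_a}$ raises the rank. Hence one regular polygon exists in $\mathcal W_q$, and density follows because $S$ is polynomial.

For $\xi\in\mathfrak g$, let $Z^r[\xi]$ be the vector field obtained by substituting $rf_a$ for $X_a$. Define the linear map $M:\mathfrak g\to\mathbb R^n$ by $M\xi=Z^r[\xi](x)$. By $A_\Sigma$, its $n$ singular values lie between $\alpha r^s$ and $Cr$.

**Lemma III.1 (Endpoint Factorization).** *Fix $p$. Let $r$ be small, $\|v\|_1\le4$, and $y=\phi^r_v(x)$. Put $h_v(w)=\log(S[w]S[v]^{-1})$. On $\mathcal D_p$ there are a continuous matrix function $L$ and a $C^1$ map $h$ with*

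$$F(w)-y=L(w)\,M\,h(w),\qquad\|L-I\|\le Cr,\qquad\|h-h_v\|_{C^1}\le Cr.$$

*The bounds are uniform in $v$. If $v\in\mathcal D_p$, then $h(v)=0$.*

*Proof.* Put $z=\phi^r_{w*\bar v}(x)$, so that $F(w)=\phi^r_v(z)$. Since $D\phi^r_v=I+O(r)$, integration along the segment from $x$ to $z$ gives

$$F(w)-y=L_1(z-x),\qquad L_1=I+O(r).$$

Let $Z=Z^r[h_v(w)]$, write $e^{tZ}$ for its flow, and put $E=z-e^Z(x)$. The function $E$ is smooth in $(r,w)$, with derivatives bounded uniformly in $x$ and $v$.

Iterating the fundamental theorem of calculus gives the degree-$s$ Taylor polynomial of $z$ in $r$. It is obtained from $S[w*\bar v]$ by substituting the differential operator $rf_a$ for $X_a$ and applying the result to the identity function at $x$. The Taylor polynomial of $e^Z(x)$ is obtained in the same way from $\exp h_v(w)=S[w*\bar v]$. So the two agree for every $w$, and both $E$ and $D_wE$ are $O(r^{s+1})$.

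A vector field is invariant under its own flow. Therefore

$$e^Z(x)-x=\int_0^1De^{tZ}(x)\,Z(x)\,dt=L_2Mh_v(w),\qquad L_2=\int_0^1De^{tZ}(x)\,dt,$$

and $L_2=I+O(r)$ in $C^1(\mathcal D_p)$. Since $MM^+=I$, the factorization holds with

$$L=L_1L_2,\qquad h=h_v+M^+L_2^{-1}E.$$

The bound on $h-h_v$ follows from $\|M^+\|\le Cr^{-s}$. At $w=v$, both $h_v$ and $E$ vanish. ∎

We now replace $M$ by the linearization that the algorithm computes. The result resembles the invariance conditions assumed in nonlinear inverse problems [24]. Its statement about singular values is a nonlinear counterpart of the Gramian asymptotics in [1]. Fix $\kappa=1/(20\sqrt n)$.

**Lemma III.2 (Multiplicative Perturbation).** *Let $w_*\in\mathcal W_p$ be regular with $\|w_*\|_1\le2$. There are $\rho_*\in(0,1/\sqrt p\,]$ and $C_*$, depending only on $w_*,n,m,s$, such that the following holds for small $r$. Let $\mathcal B=\{w:|w-w_*|\le\rho_*\}$ and $w_0\in\mathcal B$. Let $y=\phi^r_v(x)$, where $\|v\|_1\le4$ and $|S[v]-S[w_*]|\le\rho_*$.*

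*Then the singular values of $J=DF(w_0)$ are within a factor $C_*$ of those of $M$. Writing $J=U\Gamma V^T$ with $\Gamma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$, we have on $\mathcal B$*

$$F(w)-y=\tilde L(w)\,U\Gamma\,g(w),\qquad\|\tilde L-I\|\le\kappa,\qquad\|Dg-V^T\|\le\kappa,\tag{2}$$

*and $|g(w_0)|\le C_*|h_v(w_0)|+Cr$.*

*Proof.* Apply Lemma III.1 with $w_0$ in place of $v$, and differentiate at $w_0$. This gives

$$J=L_0MH,\qquad L_0=I+O(r),\qquad H=Dh_{w_0}(w_0)+O(r).$$

By regularity, $H_*=Dh_{w_*}(w_*)$ maps onto $\mathfrak g$. For small $\rho_*$ and $r$, the map $H$ is close to $H_*$, so it is onto and $\|H^+\|\le2\|H_*^+\|$. This proves the claim about singular values, and gives $M=L_0^{-1}JH^+$.

Now take $L$ and $h$ from Lemma III.1 for the input $v$. The identity in (2) holds with

$$\tilde L=LL_0^{-1},\qquad g=V^TH^+h.$$

Since $\ker H\subset\ker J$, the columns of $V$ are orthogonal to $\ker H$. Hence $V^TH^+H=V^T$, and

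$$Dg-V^T=V^TH^+(Dh-H).$$

The derivative $Dh_v(w)$ is a polynomial in $(w,S[v])$ that equals $H_*$ at $(w_*,S[w_*])$. Choosing first $\rho_*$ and then $r$ small gives (2). The bound on $g(w_0)$ follows from its definition. ∎

The ratio $\chi=\sigma_1/\sigma_n$ may be a large power of $1/r$. Greedy correction pays only for its logarithm.

**Lemma III.3 (Greedy Correction).** *Suppose (2) holds on the closed ball of radius $2|g(w_0)|_1$ about $w_0$. Then the updates of Step 2 stay in this ball and never increase $|g|_1$. Any $(6n\lceil\log_2(6\chi)\rceil)^{n-1}$ consecutive updates reduce $|g|_1$ by at least half.*

*Proof.* Consider an update with index $j$ and coefficient $t=a_j^Te/\sigma_j$. By the choice of $j$, we have $|e|\le\sqrt n\,\sigma_j|t|$. By (2),

$$|U^Te-\Gamma g|\le\kappa|\Gamma g|\le2\kappa|e|\le\sigma_j|t|/10.$$

Consequently,

$$|t-g_j|\le|t|/10,\qquad\sigma_i|g_i|\le2\sigma_j|g_j|\quad\text{for all }i.\tag{3}$$

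Provided the step stays in the ball, (2) shows that it subtracts $t$ from $g_j$, up to an error vector of $\ell^1$ norm at most $|t|/20$. So it sets $g_j$ to zero, up to an error of $\ell^1$ norm at most $3|t|/20\le|g_j|/6$. With $A_l=\sum_{i\le l}|g_i|$, we obtain

$$A_l^{\rm new}\le A_l-\tfrac56|g_j|\le A_l-\tfrac34|t|\qquad\text{for every }l\ge j.\tag{4}$$

Thus $|w-w_0|+\frac43|g(w)|_1$ does not increase. Since $|t|\le\frac43|g|_1$ by (3), induction shows that every step stays in the ball.

Put $k=\lceil\log_2(6\chi)\rceil$ and $n_l=(6nk)^{l-1}$. We claim that any $n_l$ consecutive updates with indices at most $l$ halve $A_l$. For $l=1$ this is (4). Let $l>1$, and consider a run of such updates that starts with $A_l=A$ and ends with $A_l>A/2$.

When index $l$ is chosen, (3) gives $|g_i|\le2|g_l|$ for $i<l$, so $|g_l|\ge A_l/(2n)$. By (4), this update multiplies $A_l$ by at most $1-1/(3n)$. There are therefore fewer than $3n$ such updates. They cut the run into at most $3n$ subruns with indices below $l$.

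Suppose a subrun has more than $kn_{l-1}$ updates. After the first $kn_{l-1}$ of them, induction gives $A_{l-1}\le A/(6\chi)$. The next index is again below $l$, so (3) gives $|g_l|\le2\chi A_{l-1}$. Then $A_l\le3\chi A_{l-1}\le A/2$, a contradiction.

The run thus has fewer than $3n(kn_{l-1}+1)\le n_l$ updates. This proves the claim, and $l=n$ gives the lemma. ∎

**Theorem III.4 (Scale-Free Convergence).** *Let $w_*\in\mathcal W_p$ be regular with $\|w_*\|_1\le2$, and let $\theta>0$. There is $\eta>0$, depending only on $w_*,\theta,n,m,s$, with the following property. For every system satisfying $A_\Sigma$ there is $r_1>0$ such that, if $x\in\mathcal M$, $r\le r_1$, and*

$$|w_0-w_*|\le\eta,\qquad y=\phi^r_v(x),\qquad\|v\|_1\le4,\qquad|S[v]-S[w_*]|\le\eta,$$

*then $\mathtt{Steer}[x,y,r,w_0]$ returns $w$ with $F(w)=y$ and $|w-w_*|\le\theta$.*

*Proof.* We may assume $\theta\le\rho_*$. As $\eta\to0$, we have $h_v(w_0)\to0$ independently of the system. By Lemma III.2, we can choose $\eta$ and then $r_1$ so that $\eta+2|g(w_0)|_1\le\theta/2$. Lemma III.3 keeps all iterates within $\theta/2$ of $w_*$, so their lengths are at most $3$.

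Since $\chi\le Cr^{-s}$, each halving takes $O(\log^{n-1}(1/r))$ updates. Step 2 therefore ends with

$$|F(w)-y|\le C\exp\big(-\alpha\log^2(1/r)\big).$$

Lemma III.2 at the last iterate gives $\sigma\ge\alpha r^s$, so Step 3 succeeds for small $r$. Step 4 moves $w$ by at most $\sigma/2=O(r)$. ∎

### C. Near-Optimal Steering

To measure sets of targets, we use the Carnot–Carathéodory distance

$$d(x,y)=\inf\{\|v\|_1:\phi^1_v(x)=y\},$$

in which the drift may be followed in either direction. Its open balls are denoted $B[x,r]$. We have $\alpha|x-y|\le d(x,y)\le c^*[x,y]$.

The theorem of Nagel, Stein and Wainger [20] states that, uniformly for $x$ near $\mathcal M$ and small $r$,

$$\alpha\,\Lambda[x,r]\le\mu[B[x,r]]\le C\,\Lambda[x,r],\qquad\Lambda[x,r]=\sum_I|\det Y_I(x)|\,r^{|I|}.\tag{5}$$

Here $Y_I$ ranges over $n$-tuples of brackets of length at most $s$, and $|I|\ge n$ is their total length. In particular, doubling the radius multiplies the volume by at most a constant.

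**Theorem III.5 (Near-Optimal Steering).** *For all $n,m,s$ and $\varepsilon\in(0,1)$ there is a finite list $\mathcal L$ of polygons with the following property. For every system satisfying $A_\Sigma$, there are $r_1>0$ and $C$, with $C$ independent of $\varepsilon$, such that the following holds for all $x\in\mathcal M$ and $r\le r_1$.*

*For every $y\in R^+[x,r]$ outside a set of volume at most $C\varepsilon\,\mu[R^+[x,r]]$, one of the calls $\mathtt{Steer}[x,y,r,w_0]$, $w_0\in\mathcal L$, returns an admissible polygon. Its trajectory goes from $x$ to $y$ at cost at most $(1+\varepsilon)c^*[x,y]$.*

*Proof.* We construct the list in $\mathbb G$, and then show that the set of unsolved targets has holes at many scales.

*Regular signatures.* Let $O_\lambda$ be the set of signatures of admissible regular polygons, with any number of sides, that satisfy $\ell<\lambda$. It is open in $\mathbb G$. Fix an admissible regular polygon $w_+$ with $\ell[w_+]<1$. Choose $\beta\in(0,1)$ so that the compact set

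$$\mathcal C=\mathrm{cl}\,\{S[w_+*v']:\|v'\|_1\le\beta\}$$

lies in $O_1$. Both choices depend only on $m$ and $s$.

Let $\mathcal K_\lambda$ be the closure of the signatures of admissible inputs with $\ell\le\lambda$. It is compact. Averaging an input over a partition does not increase $\ell$, by convexity. Hence signatures of admissible polygons with $\ell\le\lambda$ are dense in $\mathcal K_\lambda$.

We claim that

$$\mathcal K_\lambda\cdot\delta_\rho\mathcal C\subset O_{\lambda+\rho}\qquad(\rho>0).\tag{6}$$

Take $\xi\in\mathcal K_\lambda$ and $\xi'\in\mathcal C$. If an admissible polygon $w$ with $\ell[w]\le\lambda$ has $S[w]$ close enough to $\xi$, then $S[w]^{-1}\xi\,\delta_\rho\xi'$ lies in the open set $\delta_\rho O_1$. It equals $S[\rho w']$ for an admissible regular $w'$ with $\ell[w']<1$. Thus $\xi\,\delta_\rho\xi'=S[w*\rho w']$, which proves (6).

*The list.* Put

$$\gamma=\frac1{\lceil2/\varepsilon^2\rceil},\qquad k=\Big\lceil\frac1{\gamma\varepsilon}\Big\rceil,\qquad\rho_i=\gamma(\beta/5)^i\quad(1\le i\le k).$$

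Fix $\lambda\in\{\gamma,2\gamma,\dots,1\}$. By (6), every point of the compact set $\bigcup_i\mathcal K_\lambda\cdot\delta_{\rho_i}\mathcal C$ equals $S[w_*]$ for an admissible regular $w_*$ with $\ell[w_*]<\lambda+\gamma\le2$. Choose $\theta$ so that all polygons within $\theta$ of $w_*$ are admissible with $\ell<\lambda+\gamma$. Theorem III.4 assigns a neighborhood to $S[w_*]$, and finitely many such neighborhoods cover the compact set. Let $\mathcal L$ consist of the corresponding polygons $w_*$, over all $\lambda$. The system has played no part in this construction.

*The unsolved targets.* Fix $\Sigma$, $x$, a small $r$, and $\lambda$. Let $Y$ be the set of $y\ne x$ with $c^*[x,y]<\lambda r$ for which no call returns an admissible polygon with $\ell<\lambda+\gamma$. We bound its outer measure, and may assume it is nonempty.

Write $y\in Y$ as $\phi^r_v(x)$, with $v$ admissible and $\ell[v]<\lambda$. Put $y_i=\phi^r_{\rho_iw_+}(y)$, so that $d(y,y_i)\le\rho_ir$. Every point of $B[y_i,\beta\rho_ir]$ is reached from $x$ by an input $v*\rho_i(w_+*v')$ with $\|v'\|_1\le\beta$. This input has length at most $3$ and signature in $\mathcal K_\lambda\cdot\delta_{\rho_i}\mathcal C$. Hence the ball is disjoint from $Y$.

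It follows that $B[y_i,\beta\rho_ir/2]$ lies both in $B[y,2\rho_ir]$ and in the shell

$$\Omega_i=\{z:\beta\rho_ir/2\le d(z,Y)\le2\rho_ir\}.$$

Apply this at each point of a maximal $4\rho_ir$-separated subset of $Y$. The resulting balls in $\Omega_i$ are disjoint, and the balls $B[y,4\rho_ir]$ cover $Y$. By doubling, $\mu[\Omega_i]\ge\alpha\,\mu[Y]$, with $\alpha$ independent of $i$ and $\varepsilon$.

The $k$ shells are disjoint, because $2\rho_{i+1}<\beta\rho_i/2$, and they lie in $B[x,3r]$. Therefore $\mu[Y]\le C\Lambda[x,r]/k$.

*Conclusion.* Discard $Y$ for each of the $1/\gamma$ values of $\lambda$, and also discard $B[x,\varepsilon r]$. By (5), the discarded volume is at most $C\varepsilon\Lambda[x,r]$. Every remaining target is reached at cost at most

$$c^*[x,y]+2\gamma r\le c^*[x,y]+\varepsilon^2r\le(1+\varepsilon)c^*[x,y].$$

Finally, Theorem III.4 at $w_+$ shows that $R^+[x,r]$ contains a $d$-ball of radius $\alpha r$ about $F(w_+)$. By doubling, $\mu[R^+[x,r]]\ge\alpha\Lambda[x,r]$. ∎

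**Remark III.6 (Guesses and Exceptions).** Theorem III.4 tolerates errors in the guess. So $\mathcal L$ may be replaced by a sufficiently fine grid of polygons of length at most $3$, with a sufficiently large bound on the number of sides.

Some exceptional targets are unavoidable for any routine that outputs piecewise constant controls. For $\dot x_1=u$, $\dot x_2=1$, $\dot x_3=(x_1-x_2^2)^2$, the only control that steers the origin to $(t^2,t,0)$ is $u(\tau)=2\tau$.

## IV. Probabilistic Exhaustivity

Following [1], we call a roadmap *probabilistically exhaustive* if it traces any given trajectory with high probability. For this purpose, one random guess per pair of states suffices.

The routine $\mathtt{Connect}[x,y,r]$ draws $w_0$ uniformly from $\{w\in\mathcal W_q:\|w\|_1\le1\}$ and calls $\mathtt{Steer}[x,y,r,w_0]$. It succeeds if the output is admissible with $\ell\le1$. Guesses are independent for different ordered pairs and radii. A successful call yields an exact trajectory of cost at most $r$, whose Euclidean diameter is $O(r)$.

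When trajectories are parametrized by accumulated cost, their velocity is

$$\tilde f(x,u)=\frac{f_0(x)+\sum_au_af_a(x)}{1+|u|^2}.$$

**Lemma IV.1 (Local Trajectory Approximation).** *Fix $u\in\mathbb R^m$ and $\theta>0$. For small $r$ and every $x\in\mathcal M$, there is a set $T[x,r,u]\subset B[x,r]$ of volume at least $\alpha\,\mu[B[x,r]]$ such that each $y$ in it satisfies*

$$|y-x-r\tilde f(x,u)|\le\theta r,\tag{7}$$

*and $\mathtt{Connect}[x,y,r]$ succeeds with probability at least $\alpha$.*

*Proof.* The polygon with $q$ equal sides summing to $(1,u)/(1+|u|^2)$ has $\ell=1$ and endpoint $x+r\tilde f(x,u)+O(r^2)$. Arbitrarily near it are admissible regular polygons $w_*$ with $\ell[w_*]<1$. Choose one for which $F(w_*)$ satisfies (7) with $\theta/2$ for all small $r$.

Put $T=B[F(w_*),\beta'r]$. For a small constant $\beta'$, this ball lies in $B[x,r]$ and satisfies (7). Its points are reached by inputs $w_**v'$ whose signatures are as near $S[w_*]$ as we wish. By Theorem III.4, every guess in a fixed neighborhood of $w_*$ succeeds. The volume bound follows from doubling. ∎

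Let $\mathtt{SampleFree}[N]$ denote $N$ independent uniform samples from $\mathcal M_{\rm free}$.

**Theorem IV.2 (Probabilistic Exhaustivity).** *Assume $A_\Sigma$. Let $\pi$ start at $x_{\rm init}$, have clearance, and have positive finite cost. For $\varepsilon>0$ there are $r_1,C,\alpha>0$ with the following property. Let $r:\mathcal M\to(0,r_1]$ be measurable, with $N\mu[B[x,r(x)]]\ge k$ for all $x$. Then, with probability at least $1-CNe^{-\alpha k}$, the set $\mathcal V=\{x_{\rm init}\}\cup\mathtt{SampleFree}[N]$ contains waypoints $y_0=x_{\rm init},y_1,\dots,y_K$ such that:*

*(a) $y_{i+1}\in B[y_i,r(y_i)]$, and $\mathtt{Connect}[y_i,y_{i+1},r(y_i)]$ succeeds for each $i<K$;*

*(b) $\sum_{i<K}r(y_i)\le(1+\varepsilon)c[\pi]$;*

*(c) these connections stay within Euclidean distance $\varepsilon$ of $\pi$, and $y_K$ is within $\varepsilon$ of its endpoint.*

*Proof.* Continuous controls are dense in $L^2$, so we may assume that the control of $\pi$ is continuous. We may also assume that $\varepsilon$ is less than half its clearance. Parametrize $\pi$ by cost, so that $z'(t)=\tilde f(z(t),u(t))$ on $[0,c[\pi]]$, and extend $u$ as a constant beyond this interval. Let $\mathcal N$ be a finite $\theta$-net of the range of $u$.

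Take $u'\in\mathcal N$ and a vertex $x$ within $\varepsilon$ of $\pi$. For small $r_1$, the set $T[x,r(x),u']$ lies in $\mathcal M_{\rm free}$. Given $x$, each other sample independently lies in this set and is successfully connected, with probability at least $\alpha k/N$. By a union bound, all such pairs $(x,u')$ have a successor, except with probability $CNe^{-\alpha k}$.

On this event, start with $t_0=0$. Choose $u_i\in\mathcal N$ within $\theta$ of $u(t_i)$, let $y_{i+1}$ be a successor of $(y_i,u_i)$, and put $t_{i+1}=t_i+r(y_i)$. For small $r_1$, equation (7) shows that $E_i=|y_i-z(t_i)|$ obeys

$$E_{i+1}\le(1+C'r(y_i))E_i+C'\theta\,r(y_i),$$

with $C'$ independent of $\theta$. Hence $E_i\le\theta e^{C't_i}$. For small $\theta$, the waypoints stay within $\varepsilon/2$ of $\pi$ until the first $K$ with $t_K\ge c[\pi]$. Such a $K$ exists because $r$ has a positive minimum on $\mathcal V$. Since $t_K\le c[\pi]+r_1$, properties (a)–(c) follow for small $r_1$. ∎

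## V. Planning Algorithms

We run DFMT\* [1], [4] on the directed edges produced by $\mathtt{Connect}[\cdot,\cdot,r_N]$, trying each ordered pair once. The algorithm keeps a wavefront $H$, initially $\{x_{\rm init}\}$. Each iteration selects a vertex $z\in H$ of least cost-to-come, and stops if $z\in\mathcal M_{\rm goal}$. Otherwise, for each unvisited out-neighbor $y$ of $z$, it finds the in-neighbor in $H$ that gives $y$ the least cost. It attaches $y$ if that edge is collision-free. The attached vertices then enter $H$, and $z$ leaves it.

For near-linear running time, we must find neighbors without trying all pairs. The steering routine can do this too.

**Lemma V.1 (Neighbor Search).** *There is $\omega>1$, depending only on $n,m,s$, with the following property. Assume $A_\Sigma$, fix a sufficiently small $\bar r$, and put $\rho_j=2^{-j}\bar r$. Given any set $\mathcal V$ of $N+1$ points in $\mathcal M$, one can construct sets satisfying*

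$$\mathcal V\cap B[y,\rho_j]\ \subset\ \mathtt{Near}[y,j]\ \subset\ \mathcal V\cap B[y,5\omega^2\rho_j]$$

*for all $y\in\mathcal V$ and all $j\ge0$ with $\rho_j\ge1/N$. The construction takes $O(N\log N)$ calls to $\mathtt{Steer}$ and other operations. Each set can be counted in constant time and listed in time proportional to its size.*

*Proof.* Fix a regular polygon $w$ of length at most $1$. The loop $w_\circ=w*\bar w$ is regular and has $S[w_\circ]=1$. By Theorem III.4, there is $\beta_\circ\in(0,1)$, depending only on $n,m,s$, such that $\mathtt{Steer}[y,z,\rho/\beta_\circ,w_\circ]$ succeeds whenever $\rho$ is small and $d(y,z)<\rho$. Conversely, success implies $d(y,z)<\omega\rho$ with $\omega=5/\beta_\circ$. Call this test $\mathtt{Close}[y,z,\rho]$.

We build levels in order. At level $j$, every point is linked to a *center*. The *parent* of a level-$j$ center is the center to which it was linked at level $j-1$. Each point $y$ also receives a list $\mathcal A_j[y]$ of centers. Its *candidates* at level $j$ are the centers whose parents lie in $\mathcal A_{j-1}[y]$, or all centers if $j=0$.

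Make two passes through the points. In the first, link $y$ to an existing candidate $z$ that passes $\mathtt{Close}[y,z,\rho_j]$. If there is none, make $y$ a center linked to itself. In the second, let $\mathcal A_j[y]$ consist of the candidates that pass $\mathtt{Close}[y,z,4\omega\rho_j]$.

By induction, every center at distance less than $4\omega\rho_j$ from $y$ is a candidate, and so belongs to $\mathcal A_j[y]$. Indeed, its parent is within $4\omega\rho_j+\omega\rho_{j-1}<4\omega\rho_{j-1}$ of $y$. In particular, the centers at level $j$ are $\rho_j$-separated.

For $j\ge1$, all candidates lie within $10\omega^2\rho_j$ of $y$, so doubling bounds their number by a constant. For $j=0$, their number is bounded by (5) and the boundedness of $\mathcal M$. Each level therefore takes $O(N)$ tests.

Let $\mathtt{Near}[y,j]$ consist of the points linked to centers in $\mathcal A_j[y]$. The two inclusions follow from the triangle inequality. Storing the linked points and their number at each center gives the remaining claims. ∎

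This yields an adaptive version of the roadmap planner DPRM\* of [1].

> **Algorithm 2: Adaptive DPRM\***
>
> 1. Set $\mathcal V\leftarrow\{x_{\rm init}\}\cup\mathtt{SampleFree}[N]$ and $k_N\leftarrow\lceil\log^2N\rceil$.
> 2. Construct the sets of Lemma V.1.
> 3. For every $(x,j)$ with $|\mathtt{Near}[x,j]|\le k_N$, call $\mathtt{Connect}[x,y,\rho_j]$ for each $y\in\mathtt{Near}[x,j]$.
> 4. Discard edges in collision. Return a cheapest path from $x_{\rm init}$ to $\mathcal M_{\rm goal}$, if one exists.

Besides access to the dynamics and the dimensions, the planner needs only the depth bound $s$ and the cap $\bar r$. It uses no volume exponent, and its radii adapt to each state.

## VI. Asymptotic Optimality

Throughout this section, the assumptions of Section II hold. Let $c_N$ be the cost returned, with $c_N=\infty$ on failure.

Let $Q[x]$ be the least total length of $n$ brackets that are independent at $x$, and put $Q=\max_{\mathcal M}Q[x]$. By (5) and compactness, for small $r$,

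$$\alpha r^Q\le\mu[B[x,r]]\le Cr^n\qquad(x\in\mathcal M).\tag{8}$$

For a controllable linear system with controllability indices $\nu_k$, the vectors $A^jb_k$ with $j<\nu_k$ are, up to sign, brackets of length $j+1$. Hence $Q$ is at most the exponent $\tilde D=(n+\sum_k\nu_k^2)/2$ of [1].

**Theorem VI.1 (DFMT\* Asymptotic Optimality).** *Let $r_N\to0$, and run DFMT\* with $\mathtt{Connect}$. Every returned trajectory is feasible for (1). For each $\varepsilon>0$ there are $C,\alpha>0$ such that, for large $N$,*

$$\mathbb P\big[c_N>(1+\varepsilon)c^\star\big]\le CN\exp\big(-\alpha Nr_N^Q\big).$$

*In particular, this probability tends to zero if $Nr_N^Q/\log N\to\infty$.*

*Proof.* Feasibility holds because edges are exact and checked for collision. Apply Theorem IV.2 to a nearly optimal trajectory with clearance, using a small tolerance and $k=\alpha Nr_N^Q$. With the stated probability, there are waypoints with $y_K\in\mathcal M_{\rm goal}$ and $Kr_N\le(1+\varepsilon)c^\star$. They stay a fixed distance from the complement of $\mathcal M_{\rm free}$. For large $N$, every edge into a waypoint is therefore collision-free.

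Let the algorithm run until $H$ is empty, ignoring the goal. If $y$ belongs to the final tree, then every vertex selected no later than $y$ has cost at most $\mathtt{Cost}[y]$. Indeed, at the start of that iteration, the first vertex not yet selected on the tree path to $y$ lies in $H$.

Suppose $y_i$ enters the tree. Then $y_{i+1}$ enters no later than the iteration that selects $y_i$. Unless $y_{i+1}$ is the root, let $z$ be the selected vertex when it enters. Since $z$ is an available parent and edges cost at most $r_N$,

$$\mathtt{Cost}[y_{i+1}]\le\mathtt{Cost}[z]+r_N\le\mathtt{Cost}[y_i]+r_N.$$

Thus $\mathtt{Cost}[y_K]\le Kr_N$. The first goal vertex selected costs no more than $y_K$. ∎

**Theorem VI.2 (Self-Tuning Planning in Near-Linear Time).** *For sufficiently small $\bar r$, Algorithm 2 uses $O(N\log^{n+4}N)$ operations, of which $O(N\log^3N)$ are collision checks. Every returned trajectory is feasible for (1). For each $\varepsilon>0$ there is $\alpha>0$ such that, for large $N$,*

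$$\mathbb P\big[c_N>(1+\varepsilon)c^\star\big]\le\exp\big(-\alpha\log^2N\big).$$

*Proof.* There are $O(\log N)$ scales, and hence $O(N\log^3N)$ calls to $\mathtt{Connect}$. Each call takes $O(\log^{n+1}N)$ operations. The neighbor search and Dijkstra's algorithm fit within the resulting bound.

For the analysis, let $r(x)$ be the largest $\rho_j$, $j\ge0$, for which

$$N\mu\big[B[x,5\omega^2\rho_j]\big]\le k_N\,\mu[\mathcal M_{\rm free}]/8.$$

By (8), $r(x)\to0$ uniformly. For large $N$, maximality and doubling give $N\mu[B[x,r(x)]]\ge\alpha k_N$. Then (8) gives $r(x)\ge1/N$, so the algorithm considers this scale.

By the Chernoff bound and a union bound, with probability at least $1-CNe^{-\alpha k_N}$, every vertex $x$ has at most $k_N$ vertices in $B[x,5\omega^2r(x)]$. On this event, the algorithm calls $\mathtt{Connect}[x,y,r(x)]$ for every vertex $y\in B[x,r(x)]$. Apply Theorem IV.2 with this radius function to a nearly optimal trajectory with clearance. The factor $CN$ is absorbed because $k_N\ge\log^2N$. ∎

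We finally return to edges computed from a single linearization. Although their individual costs can be wrong, the returned control is sound.

**Theorem VI.3 (DFMT\* with Linearized Edges).** *Suppose the linearization about $(x,u=0)$ is controllable for every $x\in\mathcal M$, and let $\tilde D$ be the largest of the corresponding exponents. Join $x$ to $y$ by the optimal trajectory of the linearization at $x$, if its cost is at most $r_N$. Run DFMT\* with the free space and goal eroded by $m_N$ in its collision and stopping tests. Suppose*

$$Nr_N^{\tilde D}/\log N\to\infty,\qquad m_N\to0,\qquad r_N/m_N\to0.$$

*Then for every $\varepsilon>0$, with probability tending to one, the returned control applied to (1) gives a feasible trajectory of cost at most $(1+\varepsilon)c^\star$.*

*Proof.* Let $(A,B)$ be the linearization at $x$ and $G_x[\tau]$ its Gramian. By Cayley–Hamilton, for small $t$,

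$$\xi^Te^{At}B=\sum_{j<n}\frac{t^j}{j!}\,\xi^TA^jB+O\Big(t^n\sum_{j<n}|\xi^TA^jB|\Big).$$

Rescale $[0,\tau]$ to $[0,1]$ and use equivalence of norms on polynomials of degree below $n$. Uniformly in $x$, for small $\tau$,

$$G_x[\tau]\succeq\alpha\sum_{j<n}\tau^{2j+1}A^jBB^T(A^T)^j.$$

Cauchy–Binet and compactness then give $\det G_x[\tau]\ge\alpha\tau^{2\tilde D-n}$.

Fix $u$ and $\theta'\in(0,1)$, and put $\tau=(1-\theta')r/(1+|u|^2)$. The controls $u+\delta u$ on $[0,\tau]$ with $\int|\delta u|^2\le\theta'^2r/9$ cost less than $r$. Their linearized endpoints fill an ellipsoid of volume at least $\alpha r^{\tilde D}$, and they satisfy (7) when $\theta'$ and $r$ are small.

Use this ellipsoid in place of $T[x,r,u]$ in the proof of Theorem IV.2. Linearized edges also have diameter $O(r_N)$, so the proof of Theorem VI.1 applies. Since $m_N\to0$, it gives $c_N\le(1+\varepsilon)c^\star$ with probability tending to one.

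Along each edge, the planned path is within $Cr_N$ of its linearization point. It therefore satisfies (1) up to a defect of at most $Cr_N(1+|u|)$. Since $\int(1+|u|)\le2c_N$, Grönwall's inequality keeps the true trajectory within $Cr_Nc_Ne^{Cc_N}$ of the planned one. This is less than $m_N$ for large $N$. The two have the same control and duration, and hence the same cost. ∎

## VII. Discussion and Conclusions

We have shown that linearization and simulation can replace the steering oracle for smooth control-affine systems that satisfy the rank condition. The ill-conditioning of the Gramian, which governs the linear analysis in [1], costs only a polylogarithmic number of simulations when errors are corrected one eigendirection at a time. The same routine finds near neighbors, which gives an asymptotically optimal planner with exact edges, adaptive radii, and near-linear work.

The results are asymptotic, and we report no experiments. The size of the list $\mathcal L$ and the threshold on $r$ are not explicit. The dimension $q$ grows exponentially with $s$, and the exponent of the logarithm grows with $n$, so the bounds do not establish practical speed. We have also not treated input bounds or goal regions with empty interior. The most useful next step would be to find short, well-conditioned lists of guesses for small $n$, $m$ and $s$, since each list would serve every system with those parameters.
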